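# Memory Requirements of Distributed and Anytime Algorithms for Network Optimization with Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many state variables a network needs to solve an optimization problem without ever violating its coupling equality constraints. For $q$ arbitrary constraints and local decisions in $\mathbb R^n$, we show that $4n+9q$ variables per agent suffice, with no rank condition. For the consensus constraint, we consider all algorithms that start from rest in a regular way. On every graph, their least total memory equals, up to absolute constants, $n$ times the sum of the covering numbers of the graph. A line of $N$ agents therefore needs order $n\log N$ variables per agent, while $2n$ suffice if transient violations are allowed. For $n\ge N$, the optimal average on the line is $\frac n2\ln N+O(n)$.

## I. Introduction

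When an optimization algorithm drives a physical network, its transients must be feasible too. Such an algorithm is called anytime. Mestres and Cortés [1] designed one, SP-SGF, by feeding saddle-point dynamics into local safe gradient flows. They call it scalable because the number of variables per agent is determined by the local dimension and the number of constraints.

Their design assumes that the local quadratic programs are always feasible, which they guarantee through a rank condition at every agent. That condition fails for one of the problems they list as motivation: the minimization of a sum of functions of a common variable. An anytime algorithm for this problem must keep all agents in exact agreement while they move, although information travels only between neighbors. This leads to the question studied here. Without the rank condition, how much memory does the anytime property cost?

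*Literature Review.* The violation-free algorithms in [2]–[4] add exact convergence, rates, or time-varying data to the approach of [1]. Their guarantees also rest on local Slater or rank conditions. The work [5] uses a reachability condition instead: the kernel of the constraint matrix must be spanned by vectors supported on single neighborhoods. It shows that this condition is necessary for a broad class of updates and that, for consensus, it holds only if some agent is adjacent to all others.

Less is known about memory. The work [6] proves that one state vector per agent is not enough for a class of linear first-order methods, with no feasibility requirement. The work [7] studies when a transfer matrix has a realization compatible with a graph. We know of no earlier memory lower bound for anytime algorithms that grows with the network.

We borrow ideas from other fields. Zero-skew clock trees equalize path lengths, and Charikar et al. [8] showed that their optimal length is comparable to an integral of covering numbers. Our upper bound for consensus on general graphs adapts their multiscale construction. Their lower bound concerns trees, whereas ours must allow feedback, nonlinearities and mixing of signals. For this we use the layer-peeling argument of multilevel diversity coding [9] and the sliding-window inequality of [10]. The sharp construction on the line is based on knot insertion for B-splines [11].

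*Statement of Contributions.* We replace the safe gradient flow of [1] by linear filters whose paths have matched lengths. First, we obtain an anytime and exactly convergent algorithm for every consistent system of equality constraints on every connected graph (Theorem V.2). It needs neither the rank conditions of [1]–[4] nor the reachability condition of [5], and its memory is within a constant factor of that of SP-SGF.

Second, we determine the least memory for the consensus constraint on every graph, up to absolute constants (Theorem VI.2). This is our main result. Under a regularity assumption, it shows that no algorithm for this problem on line graphs is at once distributed, anytime and scalable.

Finally, we find the leading constant on the line for high-dimensional decisions (Theorem VI.3). Attaining it requires mixing the coordinates of the decision vector.

## II. Preliminaries

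Throughout, $\mathcal G$ is a connected undirected graph on $V=\{1,\dots,N\}$, $N\ge2$, with Laplacian $L$, distance $d$ and diameter $D$. We write $B(i,r)=\{j:d(i,j)\le r\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

*Covering Numbers.* Let $C(r)$ be the least number of balls of radius $r$ that cover $V$, and define

$$Z(\mathcal G)=\sum_{r=0}^{D}C(r).$$

The function $C$ is nonincreasing and $C(0)=N$.

*First-Order Lags.* Fix $\alpha>0$. We write $y\Leftarrow u$ for the equation $\dot y=\alpha(u-y)$. This relation is preserved by linear combinations. If $u(t)$ converges, then $y(t)$ converges to the same limit.

*Saddle-Point Dynamics.* Let $f$ be strongly convex with locally Lipschitz gradient. Consider minimizing $f(v)$ over $(v,z)$ subject to a consistent constraint $Ev+Rz=b$. The associated dynamics [12] are

$$\dot v=-\nabla f(v)-E^\top\mu,\qquad \dot z=-R^\top\mu,\qquad \dot\mu=Ev+Rz-b.\tag{1}$$

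We need only the following standard fact, which requires no regularization in $z$.

**Lemma II.1** *(Primal convergence):* Every solution of (1) exists for all $t\ge0$, and $v(t)$ converges to the minimizer $v^*$.

*Proof:* The constraints are affine, so a KKT point $(v^*,z^*,\mu^*)$ exists. Half the squared distance to it has derivative

$$-(v-v^*)^\top(\nabla f(v)-\nabla f(v^*))\le-\kappa\|v-v^*\|^2$$

for some $\kappa>0$. Hence solutions are bounded, $\dot v$ is bounded, and $v-v^*$ is square integrable. Barbalat's lemma gives the result. ∎

## III. Problem Statement

Agent $i$ has a decision $x_i\in\mathbb R^n$ and a strongly convex cost $f_i$ with locally Lipschitz gradient. The network must solve

$$\min_{x\in\mathbb R^{nN}}\ f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N(A_ix_i-b_i)=0,\tag{2}$$

where $A_i\in\mathbb R^{q\times n}$. We assume only that the feasible set $\mathcal F$ is nonempty, and denote the optimizer by $x^*$. The *consensus problem* is the special case

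$$\min_{x\in\mathbb R^{nN}}\ f(x)\quad\text{s.t.}\quad (L\otimes I_n)x=0.\tag{3}$$

A *distributed algorithm* is a system

$$\dot s_i=F_i\big((s_j)_{j\in B(i,1)};f_i\big),\qquad s_i(0)=\sigma_i(x_i(0)),\tag{4}$$

where $s_i\in\mathbb R^{m_i}$ contains $x_i$ as a block and $F_i$ is locally Lipschitz in the state. The maps $F_i$ and $\sigma_i$ may be designed with full knowledge of the graph and the constraints. The costs enter only as displayed. The algorithm

1. is *anytime* if, for all costs, $x(0)\in\mathcal F$ implies $x(t)\in\mathcal F$ for all $t\ge0$;
2. *solves* the problem if, for all costs, $x(0)\in\mathcal F$ implies $x(t)\to x^*$.

As in [1], memory means state dimension, so fixed gains are not counted. The memory of agent $i$ is $m_i$, and the total memory is $M=\sum_im_i$.

**Remark III.1** *(Initialization is necessary):* SP-SGF allows arbitrary initial values of its auxiliary variables. This is impossible for (3) unless some agent is adjacent to all others. Indeed, suppose no agent is, and that $\mathcal F$ is invariant for all auxiliary values and all costs. Then all agents have the same velocity $\dot x_i$ whenever $x\in\mathcal F$. For each $j$, some agent lies outside $B(j,1)$, so this velocity depends neither on $f_j$ nor on the auxiliary variables of $j$. Hence $x(t)$ is independent of the costs and cannot always converge to $x^*$. •

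Our lower bounds concern algorithms for (3) with the following property. Let $f_i^\theta(x_i)=\frac12\|x_i-\theta_i\|^2$, and let $s^\circ$ be the initial state corresponding to $x(0)=0$.

**Assumption 1** *(Regular start from rest):*

(i) $F(s^\circ;f^0)=0$, and $(s,\theta)\mapsto F(s;f^\theta)$ is differentiable at $(s^\circ,0)$.

(ii) There is a function $c(t)\to0$ such that, for all $\theta$ near $0$, the trajectory from $s^\circ$ with costs $f^\theta$ satisfies $\|x(t)-x^*\|\le c(t)\|\theta\|$ for all $t\ge0$.

The equation in (i) says that nothing moves when every agent starts at its own minimizer. Part (ii) allows any convergence rate, however slow and however dependent on $N$. Both parts hold for every convergent algorithm with $s^\circ=0$ that is linear in the states and gradients.

We denote by $M^*(\mathcal G,n)$ the least total memory of a distributed anytime algorithm that solves (3) and satisfies Assumption 1. Our goals are to solve (2) with $O(n+q)$ variables per agent and to determine $M^*$.

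## IV. Design of Algorithmic Solutions

Both designs are cascades. The dynamics (1), started at $v(0)=x(0)$, $z(0)=0$, $\mu(0)=0$, produce a signal $v$ that converges to $x^*$ but need not be feasible. A linear filter turns $v$ into a feasible signal $x$ with the same limit.

### A. Cascade for general equality constraints

Take $E=\operatorname{diag}(A_1,\dots,A_N)$, $R=L\otimes I_q$ and $b=(b_1,\dots,b_N)$ in (1). The $z_i$ are then the constraint-mismatch variables of [1], [13]. The range of $R$ consists of the vectors whose $N$ blocks sum to zero, so $v^*=x^*$.

Index the scalar coordinates of $x$ and $v$ as $x^k$ and $v^k$, $1\le k\le nN$. Let $o(k)$ be the agent that owns coordinate $k$, and let $a_k$ be column $k$ of $A=[A_1\ \cdots\ A_N]$. Fix a spanning tree with root $\rho$ and distance $d_T$.

Each agent orders the columns by proximity. We write $l\prec_ik$ if $(d_T(i,o(l)),l)$ precedes $(d_T(i,o(k)),k)$ lexicographically. The *nearest basis* of agent $i$ is

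$$\mathcal I_i=\big\{k:\ a_k\notin\operatorname{span}\{a_l:l\prec_ik\}\big\}.$$

These columns are independent, so $|\mathcal I_i|\le q$. The columns in any initial segment of $\prec_i$ are spanned by those of the segment that belong to $\mathcal I_i$. The next property parallels that of the clusters in [14].

**Lemma IV.1** *(Monotonicity along paths):* Let $i\ne o(k)$, and let $i'$ follow $i$ on the tree path to $o(k)$. Then $l\prec_{i'}k$ implies $l\prec_ik$. Consequently, $k\in\mathcal I_i$ implies $k\in\mathcal I_{i'}$.

*Proof:* From $i'$ to $i$, the distance to $o(k)$ increases by one and the distance to $o(l)$ increases by at most one. ∎

Call $k$ *free* if $k\notin\mathcal I_\rho$. For free $k$, let $p^k_0=o(k),p^k_1,\dots$ be the tree path to $\rho$, and let $\ell_k$ be the least $\ell$ with $k\notin\mathcal I_{p^k_\ell}$. The following expansion specifies where, along this path, a change of $x^k$ is compensated.

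**Lemma IV.2** *(Expansion of a free column):* For each free $k$, there are scalars $c_{klr}$ such that

$$a_k=\sum_{r=0}^{\ell_k}\sum_lc_{klr}\,a_l,$$

and $c_{klr}\ne0$ only if

$$l\in\mathcal I_{p^k_r},\qquad r-2\le d_T(p^k_r,o(l))\le r,\qquad l\prec_\rho k.\tag{5}$$

*Proof:* Write $p_r=p_r^k$. Let $S_r=\{l:l\prec_{p_r}k\}$ and $S_{-1}=\emptyset$. By Lemma IV.1, these sets increase with $r$ and lie in $\{l:l\prec_\rho k\}$.

The columns in $S_r$ are spanned by those in $\mathcal I_{p_r}\cap S_r$. They are therefore spanned by those in $S_{r-1}$ together with those in $\mathcal I_{p_r}\cap(S_r\setminus S_{r-1})$. Since $a_k$ is spanned by the columns in $S_{\ell_k}$, iteration gives an expansion in which $c_{klr}\ne0$ only for $l\in\mathcal I_{p_r}\cap(S_r\setminus S_{r-1})$.

For such $l$, membership in $S_r$ gives $d_T(p_r,o(l))\le r$. If $r\ge1$, then $l\notin S_{r-1}$ gives $d_T(p_{r-1},o(l))\ge r-1$, and hence $d_T(p_r,o(l))\ge r-2$. ∎

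We set $c_{klr}=0$ if $r>\ell_k$ or $k$ is not free. The filter has two kinds of scalar variables, all initialized at zero.

Each free $k$ has a *command chain*

$$y^k_{2\ell_k+1}\Leftarrow v^k-x^k+y^k_0,\qquad y^k_r\Leftarrow y^k_{r+1}\quad(0\le r\le2\ell_k).\tag{6a}$$

The variable $y^k_r$ is stored at $p^k_e$, where $e=\min\{r,\,2\ell_k+1-r,\,\max\{\ell_k-1,0\}\}$. Thus the chain climbs from $o(k)$ toward the root and comes back.

Agent $i$ also stores *relay variables* $w^l_{i,r}$, for $l\in\mathcal I_i$ and $d_T(i,o(l))\le r\le d_T(i,o(l))+2$. The *successor* of $w^l_{i,r+1}$ is $w^l_{i,r}$ if that variable exists. Otherwise it is $w^l_{i',r}$, where $i'$ follows $i$ on the path to $o(l)$, and this variable exists by Lemma IV.1. Let $\Sigma^l_{i,r}$ be the sum of the relay variables whose successor is $w^l_{i,r}$. We set

$$w^l_{i,r}\Leftarrow\Sigma^l_{i,r}+\sum_{k:\,p^k_r=i}c_{klr}\,y^k_{r+1},\tag{6b}$$

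$$\dot x^k=\dot y^k_0-\dot w^k_{o(k),0}.\tag{6c}$$

Undefined variables are read as zero. The derivatives on the right of (6c) stand for the right-hand sides of the corresponding lags.

**Proposition IV.3** *(Distributed character and memory):* The cascade (1), (6) has the form (4), with $m_i\le4n+9q$ for every $i$.

*Proof:* Consecutive chain variables are stored at equal or adjacent agents, and so are a relay variable and its successor. Both ends of chain $k$ are at $o(k)$. For $r\le\ell_k$, the variable $y^k_{r+1}$ is stored in $B(p_r^k,1)$. Hence the cascade is distributed.

Agent $i$ stores $2n+2q$ variables for $(x_i,v_i,z_i,\mu_i)$ and at most $3q$ relay variables. A chain with $\ell_k\ge1$ uses at most four variables at $i$, and uses none unless $k\in\mathcal I_i$. These chains contribute at most $4q$. Chains with $\ell_k=0$ contribute at most $2n$. ∎

### B. Cascade for the consensus constraint

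For (3), the number $q$ grows with $N$, and a different filter is more economical. Take $E=L\otimes I_n$ and $b=0$ in (1), with no variable $z$. This uses $2n$ variables per agent.

A *layering* is a family of subspaces $U_i^r\subseteq\mathbb R^n$, for $i\in V$ and $0\le r\le H$, such that

$$U_i^0=\mathbb R^n,\qquad U_i^r\subseteq\sum_{j\in B(i,1)}U_j^{r+1}\quad(r<H),\tag{7}$$

and $U_i^H=\{0\}$ for all agents except one, denoted $\rho$. Its *size* is $\sum_{i,r}\dim U_i^r$.

Let the rows of $P_i^r$ form a basis of $U_i^r$, with $P_i^0=I_n$. By (7), there are matrices $Q_{ij}^r$ with $P_i^r=\sum_{j\in B(i,1)}Q^r_{ij}P_j^{r+1}$. The filter is

$$\omega_\rho^H\Leftarrow P_\rho^Hv_\rho,\qquad\omega_i^r\Leftarrow\sum_{j\in B(i,1)}Q_{ij}^r\,\omega_j^{r+1},\qquad x_i=\omega_i^0,\tag{8}$$

with $\omega_i^r(0)=P_i^rx_i(0)$. The cascade (1), (8) is distributed, and $m_i=2n+\sum_r\dim U_i^r$.

## V. Invariance and Convergence Analysis

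We first show that the filter (6) preserves feasibility regardless of its input. Let $c_{kl}=\sum_rc_{klr}$, and let $e_k$ denote the $k$th coordinate vector.

**Lemma V.1** *(Anytime property):* For every continuous input $v$, the solution of (6) satisfies

$$x(t)=x(0)+\sum_{k\text{ free}}y_0^k(t)\Big(e_k-\sum_lc_{kl}e_l\Big).\tag{9}$$

In particular, $Ax(t)=Ax(0)$ for all $t\ge0$.

*Proof:* Let $W_r^l=\sum_iw_{i,r}^l$. Every relay variable with index $r+1$ has exactly one successor. Summing (6b) over $i$ and using (5) therefore gives

$$W_r^l\Leftarrow W^l_{r+1}+\sum_kc_{klr}\,y^k_{r+1}.$$

Define

$$\Delta_r^l=W_r^l-\sum_k\Big(\sum_{r'\ge r}c_{klr'}\Big)y_r^k.$$

By (6a), $\Delta_r^l\Leftarrow\Delta_{r+1}^l$. All these signals start at zero, and they vanish identically for large $r$. By downward induction, they all vanish identically.

For $r=0$, this reads $w^l_{o(l),0}=\sum_kc_{kl}y_0^k$. Integrating (6c) gives (9). The vectors in parentheses in (9) lie in $\ker A$ by Lemma IV.2. ∎

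**Theorem V.2** *(General equality constraints):* For every connected graph, every consistent system of constraints in (2), and every $\alpha>0$, the cascade (1), (6) is distributed, is anytime and solves (2). Each agent stores at most $4n+9q$ variables.

*Proof:* By Proposition IV.3 and Lemma V.1, only convergence remains. By (9), the input of chain $k$ is

$$v^k-x^k+y_0^k=v^k-x^k(0)+\sum_{k'}c_{k'k}\,y_0^{k'}.$$

By (5), the sum involves only indices with $k\prec_\rho k'$. Moreover, $v\to x^*$ by Lemma II.1. Downward induction along $\prec_\rho$ shows that the input of every chain converges and that $y_0^k$ has the same limit.

It follows that $v^k-x^k\to0$ for every free $k$, so the free coordinates of $x-x^*$ tend to zero. Since $A(x-x^*)=0$ and the columns indexed by $\mathcal I_\rho$ are independent, the other coordinates tend to zero as well. ∎

**Proposition V.3** *(Consensus cascade):* For every layering, the cascade (1), (8) is anytime, solves (3) and satisfies Assumption 1.

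*Proof:* Suppose $x_i(0)=\bar x$ for all $i$. Define signals in $\mathbb R^n$ by $\eta^H\Leftarrow v_\rho$ and $\eta^r\Leftarrow\eta^{r+1}$, all starting at $\bar x$. Then $\omega_i^r=P_i^r\eta^r$ solves (8) with the prescribed initial values. By uniqueness, $x_i=\eta^0$ for all $i$. By Lemma II.1, $\eta^0\to x_\rho^*$.

For the costs $f^\theta$, the cascade is linear in $(s,\theta)$ and $s^\circ=0$. Thus $x(t)-x^*=\Gamma(t)\theta$ for a matrix $\Gamma(t)\to0$, which gives Assumption 1. ∎

**Example V.4** *(Coupling between distant agents):* Consider a line of four agents with $n=1$ and the constraint $x_1+x_4=1$. This is Example 1 of [5], where reachability fails. With $\rho=1$, coordinate $4$ is free and $\ell_4=2$. The variable $y_3^4$, stored at agent 3, reaches agent 4 through the three lags $y_2^4,y_1^4,y_0^4$. It reaches agent 1 through the three lags $w^1_{2,2},w^1_{2,1},w^1_{1,0}$. The two end agents therefore move by exactly opposite amounts at every instant. •

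## VI. Memory Analysis

We now determine $M^*$. The obstruction comes from the derivatives of the common decision. After linearization, its $r$th derivative can be read from the states in any ball of radius $r$, so every such ball must store it. The next result allows us to add up these requirements over $r$.

**Lemma VI.1** *(Information stored in a ball):* Consider a distributed anytime algorithm for (3) that satisfies Assumption 1. There are nonnegative submodular functions $h_0,h_1,\dots$ on the subsets of $V$, vanishing on $\emptyset$, such that

(i) $h_0(\{i\})\le m_i$ for all $i$;

(ii) $h_r(S)=n+h_{r+1}(S)$ whenever $r\le D$ and $S$ contains a ball of radius $r$.

*Proof:* Choose agents $j$ and $j'$ at distance $D$. Let $J$ and $K$ be the Jacobians of $F$ at $(s^\circ,0)$ with respect to $s$ and $\theta_j$. Block $(i,i')$ of $J$ vanishes unless $i'\in B(i,1)$, and $K$ vanishes outside the rows of agent $j$. Let $\Pi_i$ be the matrix with $x_i=\Pi_is$.

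Set $\theta_j=\varepsilon u$ and all other $\theta_i=0$. By Assumption 1(i) and Grönwall's inequality, $\|s(t)-s^\circ\|/|\varepsilon|$ stays bounded on bounded time intervals as $\varepsilon\to0$. A second application of that inequality gives

$$\frac{s(t)-s^\circ}{\varepsilon}\to\Xi(t)u,\qquad\text{where }\ \dot\Xi=J\Xi+K,\quad\Xi(0)=0.$$

By the anytime property, the $n\times n$ matrix $Y(t)=\Pi_i\Xi(t)$ is independent of $i$. By Assumption 1(ii), $Y(t)\to I_n/N$.

The Laplace transforms of $\Xi$ and $Y$ are the rational matrices

$$X(\zeta)=\zeta^{-1}(\zeta I-J)^{-1}K,\qquad\hat Y=\Pi_iX.$$

The final value theorem gives $\zeta\hat Y(\zeta)\to I_n/N$ as $\zeta\downarrow0$. Hence $\det\hat Y\not\equiv0$.

The matrix $\Pi_iJ^rK=Y^{(r+1)}(0)$ is independent of $i$. For $r<D$, sparsity makes it zero at $i=j'$, and hence at every $i$. Since $JX=\zeta X-\zeta^{-1}K$, induction yields

$$\Pi_iJ^rX=\zeta^r\hat Y\qquad(i\in V,\ 0\le r\le D).\tag{10}$$

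We work in the real vector space of rational row vectors. Let $\mathcal X_S$ be the span of the rows of $X$ that belong to agents in $S$. Let $\mathcal Y_r$ be the span of the rows of $\hat Y,\zeta\hat Y,\dots,\zeta^{r-1}\hat Y$, with $\mathcal Y_0=\{0\}$.

A dependence among these rows would give a nonzero polynomial row vector that annihilates $\hat Y$. This is impossible because $\det\hat Y\not\equiv0$, so $\dim\mathcal Y_r=nr$. Define

$$h_r(S)=\dim(\mathcal X_S+\mathcal Y_r)-nr.$$

This is the rank function of a family of subspaces in the quotient by $\mathcal Y_r$. It is therefore nonnegative, submodular and zero on $\emptyset$. Property (i) holds because agent $i$ has $m_i$ rows.

Finally, $\Pi_iJ^r$ involves only coordinates of agents in $B(i,r)$. If $S\supseteq B(i,r)$ and $r\le D$, then (10), applied with exponents $0,\dots,r$, gives $\mathcal Y_{r+1}\subseteq\mathcal X_S$. This proves (ii). ∎

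**Theorem VI.2** *(Least memory on every graph):* For every connected graph and every $n\ge1$,

$$\frac{n}{32}\,Z(\mathcal G)\le M^*(\mathcal G,n)\le10\,n\,Z(\mathcal G).$$

The upper bound is achieved by an algorithm that also has $m_i\le n(5\log_2D+8)$ for every $i$.

*Proof:* We start with the lower bound. Let $\mathcal P_0,\mathcal P_1,\dots$ be successively coarser partitions of $V$. Suppose $\mathcal P_0$ consists of singletons and every cell of $\mathcal P_r$ contains a ball of radius $r$. For $r\le D$, Lemma VI.1(ii) and the subadditivity of $h_{r+1}$ give

$$\sum_{S\in\mathcal P_r}h_r(S)\ge n|\mathcal P_r|+\sum_{S\in\mathcal P_{r+1}}h_{r+1}(S).$$

Chaining these inequalities and using Lemma VI.1(i), we obtain

$$M\ge n\sum_{r=0}^D|\mathcal P_r|.\tag{11}$$

To construct the partitions, let $T_0=V$, and let $T_k$ be a maximal subset of $T_{k-1}$ with pairwise distances at least $4^k$. Map each point of $T_{k-1}$ to a nearest point of $T_k$. Let $\phi_k:V\to T_k$ be the composition of these maps, with $\phi_0$ the identity. The $k$th map moves points by less than $4^k$, so

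$$d(i,\phi_k(i))<4^{k+1}/3.$$

If $k\ge1$, $u\in T_k$ and $d(i,u)\le4^k/6$, then $d(\phi_{k-1}(i),u)<4^k/2$. This forces $\phi_k(i)=u$.

Let $\mathcal P_r$ consist of the fibers of $\phi_k$ for the least $k\ge0$ with $4^k\ge6r$. These partitions have the required properties. For $r\ge1$, minimality of $k$ gives $4^{k+1}/3<32r$, so $|\mathcal P_r|=|T_k|\ge C(32r)$. The same inequality holds for $r=0$. Since $C$ is nonincreasing, $Z(\mathcal G)\le32\sum_{r=0}^DC(32r)$, and (11) gives the lower bound.

For the upper bound, we construct a layering by moving tokens on the graph. At each step, $U_i^r=\mathbb R^n$ if agent $i$ holds a token, and $U_i^r=\{0\}$ otherwise. Let $\bar k=\lfloor\log_2D\rfloor+1$, and let $S_k$ be a maximal subset of $V$ with pairwise distances at least $2^k$. Then $S_0=V$ and $S_{\bar k}$ is a singleton.

Stage $k$, for $0\le k<\bar k$, begins with one token at each $u\in S_k$. Let $\delta(i)=d(i,S_{k+1})<2^{k+1}$ and $t_u=2^{k+1}-\delta(u)$. Choose a shortest path $u=u_0,u_1,\dots$ to an agent farthest from $u$. Its length is at least $D/2\ge2^{k-1}$. The token moves as follows.

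- At steps $0\le t<t_u$, it waits near $u$, occupying $u_{\lfloor\min\{t,\,t_u-1-t\}/2\rfloor}$.
- At step $t_u$, it is at $u$. It then follows a shortest path to $S_{k+1}$, arriving at step $2^{k+1}$.

The layers are steps $0,\dots,2^{k+1}-1$ of the successive stages, followed by a last layer supported on $S_{\bar k}$. Tokens move by at most one edge per step, so (7) holds.

A waiting token stays at distance less than $2^{k-1}$ from its origin. Hence different tokens wait on disjoint sets, and each visits any agent at most four times while waiting. A traveling token can occupy agent $i$ only at step $2^{k+1}-\delta(i)$. Thus each agent belongs to at most five layers per stage, and

$$m_i\le2n+n(5\bar k+1)\le n(5\log_2D+8).$$

The size of the layering is at most $n(1+\sum_{k<\bar k}2^{k+1}|S_k|)$. The terms $k=0,1$ of the sum total at most $6N$. For $k\ge2$, a ball of radius $r<2^{k-1}$ contains at most one point of $S_k$, so

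$$2^{k+1}|S_k|\le8\sum_{2^{k-2}\le r<2^{k-1}}C(r).$$

The size is therefore at most $8nZ(\mathcal G)$. Adding the $2nN$ variables of (1) and applying Proposition V.3 completes the proof. ∎

On the line, $C(r)=\lceil N/(2r+1)\rceil$, so $M^*=\Theta(nN\log N)$ for every $n$. The next result identifies the constant.

**Theorem VI.3** *(Sharp bound on the line):* Let $\mathcal G$ be the line on $N$ agents. For every $n\ge1$,

$$\frac{M^*(\mathcal G,n)}{N}\ge n\sum_{1\le2r+1\le N}\frac1{2r+1}\ge\frac n2\ln N.$$

For $n\ge N\ge3$,

$$\frac{M^*(\mathcal G,n)}N=\frac n2\ln N+O(n).$$

*Proof:* For $0\le\ell\le N$, let

$$\Phi_r(\ell)=\sum_{i=1}^Nh_r(\{i,\dots,i+\ell-1\}),$$

with indices taken modulo $N$. Applying submodularity to consecutive windows and summing gives

$$\Phi_r(\ell+1)+\Phi_r(\ell-1)\le2\Phi_r(\ell)\qquad(1\le\ell<N).$$

Since $\Phi_r(0)=0$, the ratio $\Phi_r(\ell)/\ell$ is nonincreasing. This is the sliding-window inequality of [10].

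Every cyclic window of length $2r+1\le N$ contains the ball of radius $r$, in the line, about its center. By Lemma VI.1(ii),

$$\frac{\Phi_r(2r+1)}{2r+1}=\frac{nN}{2r+1}+\frac{\Phi_{r+1}(2r+1)}{2r+1}.$$

The last term is nonnegative, and it is at least $\Phi_{r+1}(2r+3)/(2r+3)$ when $2r+3\le N$. Iterating from $M\ge\Phi_0(1)$ proves the lower bound.

For the upper bound, we build a layering with $\dim U_i^r$ close to $n/(2r+1)$. Identify $\mathbb R^n$ with the polynomials of degree less than $n$ in a variable $\xi$. Define

$$\gamma_0=\frac1n,\qquad\gamma_{r+1}=\gamma_r+\frac2n(1-\gamma_r),\qquad\lambda_r=\frac{\gamma_{r+1}}{\gamma_r}>1.$$

Define strictly increasing knot sequences, indexed by $j\in\mathbb Z$, by $\tau_j^0=j$ and $\tau_j^{r+1}=\tau^r_{\lfloor\lambda_rj\rfloor}$. To each pair $(r,j)$ attach a polynomial and a position:

$$\psi_j^r(\xi)=\prod_{l=1}^{n-1}(\xi-\tau^r_{j+l}),\qquad\pi_j^r=\gamma_r\Big(j+\frac n2\Big).$$

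Any $n$ consecutive polynomials at level $r$ are independent. Indeed, the matrix $[\psi_{j+a}^r(\tau_{j+b}^r)]_{0\le a,b<n}$ is triangular with nonzero diagonal.

We claim that

$$\psi_j^r\in\operatorname{span}\{\psi_{j'}^{r+1}:|\pi_{j'}^{r+1}-\pi_j^r|\le1\}.\tag{12}$$

Write $\lambda=\lambda_r$, $l_1=\lceil(j+1)/\lambda\rceil$ and $l_2=\lceil(j+n)/\lambda\rceil$. The knots $\tau_l^{r+1}$ with $l_1\le l<l_2$ are roots of $\psi_j^r$. The polynomials that vanish at these knots form a space of dimension $n-l_2+l_1$. This space contains the $n-l_2+l_1$ independent polynomials $\psi_{j'}^{r+1}$ with $l_2-n\le j'\le l_1-1$, so they span it.

These indices satisfy $\lambda j'<j+1$ and $\lambda(j'+n)\ge j+n$. Consequently,

$$|\pi_{j'}^{r+1}-\pi_j^r|\le\gamma_r\Big(1+\frac{(\lambda-1)n}2\Big)=1,$$

which proves (12).

Next, $1-\gamma_r=(1-1/n)(1-2/n)^r\le e^{-(2r+1)/n}$. The inequality $(1-e^{-u})^{-1}\le1+1/u$ gives $1/\gamma_r\le1+n/(2r+1)$. A half-open unit interval therefore contains at most

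$$\nu_r=2+\frac n{2r+1}$$

positions of level $r$. At level $0$, it contains exactly $n$ consecutive positions.

For $0\le r\le N$, keep the polynomials with $\pi_j^r\in[1-r,N+1+r)$. Assign each to the agent in $\{1,\dots,N\}$ nearest to $\lfloor\pi_j^r\rfloor$, and let $U_i^r$ be the span of those assigned to $i$. Then $U_i^0=\mathbb R^n$, and (12) gives (7) for $r<N$.

For $N<r\le2N$, set

$$U_i^r=\begin{cases}U_i^N,&r<N+i,\\ \mathbb R^n,&r=N+i,\\ \{0\},&r>N+i.\end{cases}$$

This completes a layering with $H=2N$ and $\rho=N$. Its size is at most

$$\sum_{r=0}^N(N+2r)\nu_r+3N^2\nu_N+nN=\frac{nN}2\ln N+O(nN+N^2).$$

Since $n\ge N$, Proposition V.3 gives the result. ∎

**Remark VI.4** *(Mixing coordinates beats clock trees):* A layering on the line that uses only $\{0\}$ and $\mathbb R^n$ has size at least $\frac{nN}2(\log_2N-1)$. To see this, choose for each occupied pair $(i,r)$, $r<H$, an occupied parent $(j,r+1)$ with $j\in B(i,1)$. The $N$ paths from layer $0$ eventually merge, and we resolve their merges into $N-1$ binary ones.

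A merge at layer $r$ ends one path, which has used $r$ occupied pairs, and creates a group of at most $2r+1$ agents. The group sizes add up to the total leaf depth of a binary tree, which is at least $N\log_2N$. This gives the bound. The construction in Theorem VI.3 thus uses asymptotically at most a fraction $\ln2$ of the memory of any such tree. •

**Remark VI.5** *(Role of the start from rest):* The proof of Lemma VI.1 does not use that $s^\circ$ is the prescribed initial state. It applies to any equilibrium that satisfies Assumption 1 and from which feasibility survives a small step change in the costs.

Some condition of this kind is necessary, because perfectly synchronized clocks can replace memory. Give each agent a variable equal to $t$ and a register $u_i\in\mathbb R^n$, initially zero. Let $\beta(t)\ge0$ be smooth and $1$-periodic, with mean one, and zero near the integers. Run (1) as in Section IV-B and repeat the following unit-length phases on a rooted spanning tree. Registers and decisions not mentioned in a phase stay constant.

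1. The root runs $\dot u_\rho=\beta(v_\rho-x_\rho-u_\rho)$.
2. One depth per phase, agents copy their parent's register by $\dot u_i=\beta u_{\mathrm{parent}(i)}$.
3. All agents run $\dot x_i=\beta u_i$.
4. In reverse order of depth, the copies are erased by $\dot u_i=-\beta u_{\mathrm{parent}(i)}$.

Agreement is preserved exactly. Up to a term that tends to zero, one cycle multiplies $(u_\rho,x_\rho-x_\rho^*)$ by

$$\begin{bmatrix}e^{-1}&e^{-1}-1\\e^{-1}&e^{-1}\end{bmatrix}\otimes I_n,$$

whose spectral radius is $e^{-1/2}$. This algorithm is anytime and solves (3) with $m_i=4n+1$, but it has no equilibrium. •

**Example VI.6** *(Rectangular grids):* Consider a grid of width $w$ and length $\ell\ge w$. Here $C(r)=\Theta(N/(r+1)^2)$ for $r\le w$, and $C(r)=\Theta(\ell/r)$ for $w\le r\le D$. Theorem VI.2 gives

$$\frac{M^*}{N}=\Theta\Big(n+\frac nw\log\frac\ell w\Big).$$

On square grids, the anytime property raises the average memory by only a constant factor. In general, the factor stays bounded exactly when the width is at least of the order of the logarithm of the length. •

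## VII. Conclusions

We have shown that coupling equality constraints can always be enforced at all times with $O(n+q)$ variables per agent. For the consensus constraint and algorithms with a regular start from rest, the least total memory is of order $nZ(\mathcal G)$. On a line, this is a logarithmic overhead over saddle-point dynamics, and we have found its leading constant for $n\ge N$.

Our filters use gains computed in advance from the graph and the constraints, and we have not optimized their settling time. We do not know whether the lower bounds hold without the differentiability or part (ii) of Assumption 1. The leading constant on the line for fixed $n$ and the memory required by inequality constraints also remain open.

## References

[1] P. Mestres and J. Cortés, "Distributed and anytime algorithm for network optimization problems with separable structure," arXiv:2309.03174, 2023.

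[2] X. Tan, C. Liu, K. H. Johansson, and D. V. Dimarogonas, "A continuous-time violation-free multi-agent optimization algorithm and its applications to safe distributed control," arXiv:2404.07571, 2024.

[3] C. Liu, X. Tan, X. Wu, D. V. Dimarogonas, and K. H. Johansson, "Achieving violation-free distributed optimization under coupling constraints," arXiv:2404.07609, 2024.

[4] S. Z. Yong and T. Pati, "Distributed proximal parameterized optimization with applications to safe distributed control," arXiv:2612.15790, 2026.

[5] X. Wu, S. Magnússon, and M. Johansson, "Distributed safe resource allocation using barrier functions," arXiv:2207.06009, 2022.

[6] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709, 2018.

[7] L. Lessard, M. Kristalny, and A. Rantzer, "On structured realizability and stabilizability of linear systems," arXiv:1212.1839, 2012.

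[8] M. Charikar, J. Kleinberg, R. Kumar, S. Rajagopalan, A. Sahai, and A. Tomkins, "Minimizing wirelength in zero and bounded skew clock trees," in *ACM-SIAM Symposium on Discrete Algorithms*, 1999, pp. 177–184.

[9] J. R. Roche, R. W. Yeung, and K. P. Hau, "Symmetrical multilevel diversity coding," *IEEE Transactions on Information Theory*, vol. 43, no. 3, 1997.

[10] J. Jiang, N. Marukala, and T. Liu, "Symmetrical multilevel diversity coding and subset entropy inequalities," *IEEE Transactions on Information Theory*, vol. 60, no. 1, 2014.

[11] E. Cohen, T. Lyche, and R. Riesenfeld, "Discrete B-splines and subdivision techniques in computer-aided geometric design and computer graphics," *Computer Graphics and Image Processing*, vol. 14, no. 2, 1980.

[12] K. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[13] A. Cherukuri and J. Cortés, "Distributed algorithms for convex network optimization under non-sparse equality constraints," in *Allerton Conference on Communication, Control, and Computing*, 2016.

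[14] M. Thorup and U. Zwick, "Approximate distance oracles," *Journal of the ACM*, vol. 52, no. 1, 2005.
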